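# The Memory Cost of High-Accuracy Hypothesis Selection from PDF Comparisons in Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection we receive samples from an unknown distribution $P$ and must choose, among $n$ hypotheses, one within total variation distance $\alpha\cdot\mathsf{OPT}+\epsilon$ of $P$. Aliakbarpour, Bun and Smith introduced a streaming model in which the learner sees samples only through PDF comparisons, and hypotheses only through the masses of their own Scheffé sets. They showed that logarithmic memory suffices if enough i.i.d. samples are available.

We keep their access model but let the samples arrive in arbitrary order. For every fixed $\alpha$ and $\epsilon\le c_\alpha n^{-5}$, we prove that $\Omega(n^{3/2})$ bits of memory are necessary, however many samples are used. For every fixed $\alpha>3$, we give a learner that matches this bound up to a factor $\mathrm{polylog}(n/\epsilon)$. The optimal factor $\alpha=3$ is polynomially more expensive: it requires $\Omega(n^2)$ bits once $\epsilon\le1/(200\sqrt n)$. Even for a small constant $\epsilon$, depending on $\alpha$, a learner needs $\Omega(n\log n)$ bits.

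## 1 Introduction

Choosing the distribution in a finite class $\mathcal H=\{H_1,\dots,H_n\}$ that best explains a sample is a basic step in density estimation. Aliakbarpour, Bun and Smith [ABS23] asked how much must be remembered about the sample during this step. They obtained a tradeoff: for $b$ roughly between $\log n$ and $n$, a learner with $b$ bits of memory needs only $\tilde O(n/(b\epsilon^2))$ samples.

Their algorithms make different comparisons on different parts of the stream, so every part must be representative of $P$. This can fail even when the dataset as a whole is an i.i.d. sample. For instance, [ABS23] also interpret their model as a chain of machines, and data may be distributed along a chain by source or by content.

Two tools in [ABS23] do not depend on the order. *Scheffé counts* keep a counter for each pair of hypotheses and take $\tilde O(n^2)$ bits. *Sorted lists* keep a ranking of the hypotheses for each sample and take $O(n\log^2n/\epsilon^2)$ bits. We ask how far these bounds can be improved. At high accuracy, the optimal exponent of $n$ turns out to be $2$ for the approximation factor $3$, and $3/2$ for every larger constant.

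### 1.1 Main result

The Scheffé set of two hypotheses is $\mathcal S(H_k,H_l)=\{x:H_k(x)<H_l(x)\}$. The *table* of a class lists the mass of this set under $H_k$ and under $H_l$, for all $k,l$. Let $\mathsf{OPT}=\min_k\|P-H_k\|_{\mathrm{TV}}$.

**Definition 1.1.** *An algorithm is given the table of $\mathcal H$ and a bound $\Gamma\ge\mathsf{OPT}$. Then $s$ i.i.d. samples from $P$ are drawn and permuted. The permuting procedure may be randomized and may see the instance and the samples, but not the algorithm's coins. The algorithm makes one pass, may ask whether $H_k(x)<H_l(x)$ for the current sample $x$ and any $k,l$, and retains $b$ bits between samples.*

*It is an **$(\alpha,\epsilon)$-learner in arbitrary order** if, for every class of $n$ hypotheses, every $P$, every $\Gamma\ge\mathsf{OPT}$ and every permuting procedure, with probability at least $0.9$ it outputs $\hat H\in\mathcal H$ with $\|P-\hat H\|_{\mathrm{TV}}\le\alpha\Gamma+\epsilon$.*

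Apart from the permutation, this is the proper learner with promise of [ABS23].

**Main theorem:** Our main result is a lower bound that does not depend on the number of samples.

**Theorem 1.** *There is a constant $c>0$ for which the following holds. Let $n\ge1/c$, $1\le\alpha\le n$ and $\epsilon\le c\,\alpha^{-3}n^{-5}$. For every $s$, an $(\alpha,\epsilon)$-learner in arbitrary order needs*

$$b\ \ge\ c\,\frac{n^{3/2}}{\alpha^2}.$$

The exponent is optimal for every fixed $\alpha>3$ and inverse-polynomial $\epsilon$, even when $\Gamma$ is not provided.

**Theorem 2.** *For $\eta,\epsilon\in(0,1)$, there is a $(3+\eta,\epsilon)$-learner in arbitrary order with*

$$s=O\!\left(\frac{\sqrt n\log n}{\eta^2\epsilon^2}\right)\qquad\text{and}\qquad b=O\!\left(\frac{n^{3/2}}{\eta}\log^5\frac{n}{\eta\epsilon}\right).$$

*It does not use $\Gamma$, and with probability at least $0.9$ its error is at most $(3+\eta)\mathsf{OPT}+\epsilon$.*

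**Remark.** Our lower bounds allow unlimited computation, a free clock and free random bits. They do rely on the access model. We make no claim about learners that can evaluate the densities, sample from the hypotheses, or query a Scheffé set under a third hypothesis. Theorem 1 must also require some polynomial accuracy, because sorted lists use $o(n^{3/2})$ bits when $\epsilon\gg n^{-1/4}\log n$. We have not optimized the exponent $5$.

### 1.2 Overview of our key ideas and other results

**Where the exponent comes from:** A sample is seen as a ranking of the hypotheses, and a stream determines a matrix of pairwise frequencies. The discrepancy between this matrix and the table is, apart from a rank-one term, small in nuclear norm on any set of hypotheses near $P$. Scale the entries of interest to be of constant size, so that the nuclear norm is $\tilde O(n)$.

Learning the top $r$ singular directions takes about $nr$ counters. The remainder has squared Frobenius norm about $n^2/r$, and that many counters suffice to estimate its entries. The two costs balance at $r=\sqrt n$.

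**The lower bound:** We split the stream into many segments, each contributing a small Gaussian matrix. Given the learner's states at the segment boundaries, these matrices are independent. Their sum is therefore nearly Gaussian, and its covariance has only $O(b)$ small eigenvalues in expectation. In effect, the learner holds a linear sketch.

A final segment cancels the sum, leaving one decisive entry $(i,j)$ and some noise. The noise must be cheap to produce from rankings, since its cost is charged to $\mathsf{OPT}$. Independent noise of constant size on all entries is too expensive. We use noise of rank $\sqrt n$ together with noise on row $i$, and a little full-rank noise for smoothing.

A sketch can have many directions that the low-rank noise misses. We show that, after restriction to a typical row, these directions are close to a space of dimension $O(b/\sqrt n)$. The row noise then hides a typical entry unless $b/\sqrt n=\Omega(n)$.

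**The optimal factor:** For $\alpha=3$ and high accuracy, Scheffé counts are optimal up to a logarithmic factor.

**Theorem 3.** *If $\epsilon\le1/(200\sqrt n)$, then for every $s$, a $(3,\epsilon)$-learner in arbitrary order needs $b\ge\lfloor n/2\rfloor^2/2$.*

**Constant accuracy:** For large $n$, no part of the range $b\le n$ studied in [ABS23] survives reordering, even for small constant $\epsilon$.

**Theorem 4.** *If $\alpha\ge1$ and $\epsilon<1/(30\alpha)$, then for every $s$, an $(\alpha,\epsilon)$-learner in arbitrary order needs $b\ge0.9\log_2(n!)-n$.*

The hard streams for Theorems 3 and 4 consist of only two i.i.d. segments.

### 1.3 Related work

Selection by Scheffé sets goes back to Yatracos [Yat85]; see [DL01]. Our algorithm ends with the minimum loss-weight rule of Mahalanabis and Štefankovič [MS08]. Bousquet, Kane and Moran [BKM19] showed that $3$ is the best factor for proper learners with domain-independent sample size; see also [AACS26]. The proof of Theorem 3 borrows their device of deleting mass where hypotheses nearly agree. Recent work obtains fast algorithms with optimal factors [AACS26, Zou26, KST26]. It concerns running time on i.i.d. data.

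The memory lower bound quoted in [ABS23] is Shamir's $s\cdot b=\Omega(n)$ [Sha14], which becomes vacuous for large $s$. For arbitrary streams of rankings, the closest work is by Bhattacharyya, Dey and Woodruff [BDW16]. They prove an $\Omega(n/\epsilon^2)$ bound for estimating the largest maximin score, when $n$ is large in terms of $\epsilon$. The communication step of Theorem 3 is in that spirit. A selection algorithm need not estimate any score, however, and Theorem 2 shows that it can avoid polynomial dependence on $1/\epsilon$ when $\alpha>3$.

Reductions from streaming algorithms to linear sketches appear in [LNW14, HLY19]. We use a direct Gaussian version suited to our instance. Lemma 3.2 is a quantitative form of Flanders' argument on spaces of matrices of bounded rank [Fla62], and is related to the noncommutative Khintchine inequalities [PR17]. The exchangeability step in Lemma 3.3 is familiar from leverage-score sampling [CLM+15].

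## 2 Preliminaries

### 2.1 Notation

A *ranking* is a linear order $\succ$ on $[n]$. The *weight* of a nonnegative measure $p$ on rankings is its total mass. Its *margin matrix* is
$$\operatorname{mar}(p)_{kl}=p(k\succ l)-p(l\succ k).$$
When we list blocks, as in $A\succ B$, each block is ordered uniformly at random. The probability measure $\sigma_{ij}$ ranks $i$ first, $j$ second, and the rest at random.

For Theorems 1 and 3 we may assume $n=2h$, since a hypothesis can be duplicated. Split $[n]$ into sides $L$ and $R$ of size $h$. We identify $X\in\mathbb R^{L\times R}$ with its antisymmetric extension that vanishes within each side.

We write $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{nuc}}$ for the Frobenius and nuclear norms, and $\operatorname{row}(U)$ for the largest Euclidean norm of a row of $U$.

### 2.2 Basic tools

#### 2.2.1 The cost of a margin matrix

Let $\|X\|_\circ$ be the least weight of a measure with margin matrix $X$. This quantity is subadditive and absolutely homogeneous, because reversing all rankings negates the margins. Any larger weight can be attained by adding a multiple of the uniform measure.

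**Lemma 2.1.** *For matrices indexed by $L\times R$,*
$$\|uv^\top\|_\circ\le2\|u\|_\infty\|v\|_\infty\qquad\text{and}\qquad\|UV^\top\|_\circ\le4\operatorname{row}(U)\operatorname{row}(V).$$
*In particular, $\|X\|_\circ\le4\operatorname{row}(X)$.*

*Proof.* Sign vectors $u,v$ split the sides into $L^\pm$ and $R^\pm$. A random cyclic shift of the four blocks $L^+\succ R^+\succ L^-\succ R^-$ has margin matrix $uv^\top/2$. The first claim follows by convexity.

Grothendieck's inequality says that a matrix of inner products of vectors of length at most one is $K_G$ times a convex combination of rank-one sign matrices, where $K_G<2$ [Kri79]. This gives the second claim. Take $V=I$ for the last. $\square$

#### 2.2.2 Ranked classes

We want to choose how ties between densities are broken. A *ranked class* is a class on a finite domain in which each point carries a ranking, with $H_k(x)\ge H_l(x)$ whenever $k\succ l$. Its table is defined using the set $\{l\succ k\}$ in place of $\mathcal S(H_k,H_l)$.

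Breaking ties by a small perturbation could leak information through the exact values in the table. The next lemma prevents this.

**Lemma 2.2.** *Let $\mathsf T$ be the table of a ranked class, and let $\gamma\in(0,1)$. There is a table $\mathsf T'$ with the following property. For every ranked class $(H_k)$ with table $\mathsf T$, there is an ordinary class $(H'_k)$ on a larger finite domain such that:*

- *its table is $\mathsf T'$;*
- *$\|H_k-H_k'\|_{\mathrm{TV}}\le\gamma$ for all $k$;*
- *at each original point, its densities are strictly ordered by that point's ranking.*

*Proof.* The tables of ordinary classes on finite domains form a convex set $\mathcal T$, since classes can be mixed on disjoint domains. Fix $\mathsf T_0$ in its relative interior and set $\mathsf T'=(1-\gamma/2)\mathsf T+(\gamma/2)\mathsf T_0$.

Given a ranked class on $\mathcal X$, let $G_k(x)=a/(n|\mathcal X|)$ when $k$ is $a$-th from the bottom at $x$. Put the remaining mass of $G_k$ on a new point. The class $((1-\zeta)H_k+\zeta G_k)_k$ has the required strict orders, and its table $\mathsf T_\zeta\in\mathcal T$ tends to $\mathsf T$ as $\zeta\to0$.

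Thus $\mathsf T$ is in the affine hull of $\mathcal T$. For small enough $\zeta\le\gamma/2$, the table $\mathsf T_0+(2/\gamma-1)(\mathsf T-\mathsf T_\zeta)$ lies in $\mathcal T$. Mix a class having this table, with weight $\gamma/2$, into the perturbed class. The resulting table is $\mathsf T'$. $\square$

We can therefore run a learner on ranked classes with a common table, by giving it $\mathsf T'$ and the promise $\Gamma+\gamma$. Its error bound increases by at most $(\alpha+1)\gamma$. All our applications have a strict gap, so we take $\gamma$ small and omit it.

To describe a ranked class, we give each point a weight, a ranking, and a set of *owners* forming a top segment of the ranking. Each hypothesis owns the same total weight $\nu$, and assigns probability $w/\nu$ to an owned point of weight $w$. The table is determined by $\nu$ and the numbers

$$o_{kl}=\text{total weight of the points that $k$ owns and at which }l\succ k.$$

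A *private* point has a single owner and contributes to no $o_{kl}$.

#### 2.2.3 From a learner to a relay protocol

In a *relay protocol*, players speak once each in a fixed order. Each sends $b$ bits to the next, and the last produces the output.

Suppose the law of a sample's ranking is proportional to $\sum_tp_t$, where player $t$ holds $p_t$ and the weights of the $p_t$ are fixed in advance. Consider the procedure that labels a sample having ranking $\rho$ with $t$ with probability proportional to $p_t(\rho)$, and then sorts stably by label. The segment lengths are multinomial and independent of the players' inputs, so they can be drawn with public coins. Player $t$ can generate segment $t$ and answer all comparisons on it. If the table is also fixed, the players can simulate a learner by passing its state.

**Lemma 2.3.** *Suppose there is a $b$-bit $(\alpha,\epsilon)$-learner in arbitrary order, with $\alpha\ge1$ and $\epsilon<1/(2W+24\alpha)$. Let players hold measures of prescribed weights that sum to $W$, and let $p$ be the sum of these measures. There is a relay protocol that outputs $\star$ with probability at least $0.9$ whenever*
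$$\|\operatorname{mar}(p)-\operatorname{mar}(\sigma)\|_\circ\le\frac1{10\alpha}$$
*for some probability measure $\sigma$ that always ranks $\star$ first.*

*Proof.* Set $\theta=1/(10\alpha)$, $\beta=1/(\theta(1-\theta))$ and $\nu=W+\beta+5\theta$. Note that $\nu\le W+12\alpha$. Choose $p'$ of weight $\theta$ with $\operatorname{mar}(p+p')=\operatorname{mar}(\sigma)$. Build a ranked class from five parts.

1. The measures $p$ and $p'$, on separate points, owned by everyone.
2. The reversal of $\sigma$, with weight $1$, owned by everyone except $\star$.
3. Weight $\beta$, distributed as follows. Mark each hypothesis independently with probability $\theta$, and rank the unmarked block above the marked block. If $\star$ is unmarked, the owners are the unmarked hypotheses. Otherwise everyone is an owner.
4. Weight $4\theta$. The owners are $\star$ and a uniformly random subset of the others. They form the top block.
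5. A private point of weight $2\theta$ for each $k\ne\star$.

Every hypothesis owns weight $\nu$. For distinct $k,l\ne\star$, the contributions are as follows.

| Parts | $o_{\star k}$ | $o_{k\star}$ | $o_{kl}$ |
|---|---|---|---|
| 1 and 2 | $(W+\theta-1)/2$ | $(W+\theta+1)/2$ | $(W+\theta+1)/2$ |
| 3 | $\beta/2$ | $\beta/2-1$ | $\beta/2-1+\theta/2$ |
| 4 | $\theta$ | $\theta$ | $\theta/2$ |

The three column sums agree, so the table depends only on $W$ and $\theta$.

Let $P$ be $H_\star$ conditioned on the points of $p$ and of part 3. Then $\|P-H_\star\|_{\mathrm{TV}}=5\theta/\nu$, which we use as $\Gamma$. Every $k\ne\star$ fails to own weight $1$ in part 3, so
$$\|P-H_k\|_{\mathrm{TV}}\ge1/\nu>\alpha\Gamma+\epsilon.$$
Hence $\star$ is the only valid output. The ranking in part 3 is uniform, so the last player can supply that part without knowing $\star$. $\square$

## 3 The lower bound

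### 3.1 Memory states act as a linear sketch

**Lemma 3.1.** *Let $X_1,\dots,X_T$ be independent $\mathcal N(0,(2\Lambda^2/T)I_d)$ vectors. Let $M_0$ be fixed, and let $M_t\in\{0,1\}^b$ be computed from $M_{t-1}$, $X_t$ and fresh randomness. Let $\mu$ and $\mathcal C$ be the mean and covariance of $X=\sum_tX_t$ given $\mathbf M=(M_1,\dots,M_T)$. Then:*

1. *The expected number of eigenvalues of $\mathcal C$ below $\Lambda^2$ is at most $8b$.*
2. *If $G_0$ is an independent standard Gaussian and $\tau>0$, the law of $X+\tau G_0$ given $\mathbf M$ is within expected total variation distance $O((\Lambda\sqrt d/\tau)^3/\sqrt T)$ of $\mathcal N(\mu,\mathcal C+\tau^2I)$.*

*Proof.* For fixed $\mathbf M$, the joint density is a product of one factor for each $X_t$. So the $X_t$ are independent given $\mathbf M$. Put $\Sigma_t=\frac{T}{2\Lambda^2}\operatorname{Cov}(X_t\mid\mathbf M)$. Then $\Sigma:=\mathcal C/(2\Lambda^2)$ is the average of the $\Sigma_t$.

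Conditioning on $\mathbf M$ lowers the joint differential entropy by at most $Tb\ln2$. Gaussians maximize entropy for a given covariance, and $\ln\det$ is concave, so
$$\mathbf E\ln\det\Sigma\ \ge\ \frac1T\sum_t\mathbf E\ln\det\Sigma_t\ \ge\ -2b\ln2.$$
Also $\mathbf E\operatorname{tr}\Sigma\le d$. The eigenvalues $\lambda$ of $\Sigma$ therefore satisfy $\mathbf E\sum_\lambda(\lambda-1-\ln\lambda)\le2b\ln2$. Each summand is nonnegative, and exceeds $\ln2-1/2$ when $\lambda<1/2$. This proves the first claim.

For the second we use Lindeberg's method. If $f$ takes values in $[0,1]$, the function $x\mapsto\mathbf Ef(x+\tau G_0)$ has third derivative $O(\tau^{-3})$ in every unit direction. Given $\mathbf M$, replace the $X_t$ one at a time by independent Gaussians with the same means and covariances. Taylor terms up to order two cancel. Both centered vectors have third absolute moment $O(\mathbf E[|X_t|^3\mid\mathbf M])$. The total variation distance is thus $O(\tau^{-3})\sum_t\mathbf E[|X_t|^3\mid\mathbf M]$. Finally, $\mathbf E|X_t|^3=O((\Lambda^2d/T)^{3/2})$. $\square$

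### 3.2 Soft rank in a linear family

In a linear space of matrices, no member has larger rank than a generic member. We need a version of this fact that tolerates small singular values. Define the *soft rank*
$$\operatorname{sr}(B)=\operatorname{tr}\big[B^*B(I+B^*B)^{-1}\big]=\sum_\lambda\frac{\lambda}{1+\lambda},$$
where $\lambda$ ranges over the eigenvalues of $B^*B$. By the Eckart–Young theorem,
$$\phi(B):=\sum_\lambda\min(1,\lambda)=\min_{B'}\big\{\operatorname{rank}B'+\|B-B'\|_F^2\big\},\qquad\operatorname{sr}(B)\le\phi(B)\le2\operatorname{sr}(B).\tag{1}$$

**Lemma 3.2.** *Let $B_1,\dots,B_h$ be real matrices of the same shape, and let $B(x)=\sum_ix_iB_i$. For $u\sim\mathcal N(0,I_h/h)$,*
$$\frac1h\sum_i\operatorname{sr}(B_i)\le32\,\mathbf E\operatorname{sr}(B(u)).$$

*Proof.* Let $u'$ be an independent copy of $u$. Set $z=(u+\sqrt{-1}\,u')/\sqrt2$ and $B=B(z)$. By (1), $\phi(B)\le\phi(B(u))+\phi(B(u'))$, so
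$$\mathbf E\operatorname{sr}(B)\le4\,\mathbf E\operatorname{sr}(B(u)).\tag{2}$$

Let $Q=(I+B^*B)^{-1}$ and $Q'=(I+BB^*)^{-1}=I-BQB^*$. Then $\operatorname{sr}(B)=\sum_iz_i\operatorname{tr}[QB^*B_i]$. Since $\partial Q/\partial\bar z_i=-QB_i^*BQ$, we have
$$\frac{\partial}{\partial\bar z_i}\operatorname{tr}[QB^*B_i]=\operatorname{tr}[QB_i^*B_i]-\operatorname{tr}[QB_i^*BQB^*B_i]=\operatorname{tr}[QB_i^*Q'B_i].$$
Complex Gaussian integration by parts, $\mathbf E[z_iF]=\frac1h\mathbf E[\partial F/\partial\bar z_i]$, gives
$$\mathbf E\operatorname{sr}(B)=\frac1h\sum_i\mathbf E\operatorname{tr}[QB_i^*Q'B_i].\tag{3}$$

Let $\Pi$ and $\Pi'$ project onto the eigenspaces of $B^*B$ and $BB^*$, respectively, with eigenvalues at most $1$. Each has corank at most $2\operatorname{sr}(B)$. Hence $B_i-\Pi'B_i\Pi$ has rank at most $4\operatorname{sr}(B)$. Moreover $Q\succeq\Pi/2$ and $Q'\succeq\Pi'/2$, so (1) yields
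$$\operatorname{sr}(B_i)\le4\operatorname{sr}(B)+\|\Pi'B_i\Pi\|_F^2\le4\operatorname{sr}(B)+4\operatorname{tr}[QB_i^*Q'B_i].$$
Average over $i$ and $z$, then apply (3) and (2). $\square$

### 3.3 Hiding one entry

Let $U,V\in\mathbb R^{h\times r}$ have independent $\mathcal N(0,1/h)$ and $\mathcal N(0,1)$ entries, respectively. Let $y\in[-1,1]^h$ have independent coordinates with density $\cos^2(\pi t/2)$. This density has Fisher information $\pi^2$.

**Lemma 3.3.** *Let $G$ be a Gaussian $h\times h$ matrix whose covariance $\mathcal C_0$ is positive definite and has at most $m$ eigenvalues below $\Lambda^2$. Take $G,U,V,y$ independent. Let $\Delta_{ij}$ be the total variation distance, given $U$, between $G+UV^\top+e_iy^\top$ and its translate by $\kappa e_ie_j^\top$, where $\kappa>0$. Then*
$$\frac1{h^2}\sum_{i,j}\mathbf E\,\Delta_{ij}\le10\kappa\sqrt{\frac m{rh}+\frac1{\Lambda^2}}.$$

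*Proof.* For $x\in\mathbb R^h$, let $E(x)$ be the linear map $v\mapsto xv^\top$. Let $u_1,\dots,u_r$ be the columns of $U$, and let $u_{r+1}$ be one more independent copy. Write
$$E_a=E(u_a),\qquad\mathcal C_t=\mathcal C_0+\sum_{a\le t}E_aE_a^\top,\qquad B(x)=\mathcal C_r^{-1/2}E(x).$$
Given $U$, the matrix $G+UV^\top$ is Gaussian with covariance $\mathcal C_r$.

**A random direction.** Let $\mathcal E=[E_1\ \cdots\ E_{r+1}]$. Separating the small eigenvalues of $\mathcal C_0$ and using (1),
$$\sum_{a\le r+1}\operatorname{tr}[E_aE_a^\top\mathcal C_{r+1}^{-1}]=\operatorname{sr}(\mathcal C_0^{-1/2}\mathcal E)\le m+\Lambda^{-2}\|\mathcal E\|_F^2.$$
The terms on the left have equal expectations, and the last of them is $\operatorname{sr}(B(u_{r+1}))$. Since $\mathbf E\|E_a\|_F^2=h$,
$$\mathbf E\operatorname{sr}(B(u_{r+1}))\le\frac mr+\frac h{\Lambda^2}.$$

**A coordinate direction.** Put $B_i=B(e_i)$ and
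$$c_{ij}=\min_{x\in\mathbb R^h}\big\{|x|^2+|B_i(e_j-x)|^2\big\}=e_j^\top B_i^\top B_i(I+B_i^\top B_i)^{-1}e_j.$$
Then $\sum_jc_{ij}=\operatorname{sr}(B_i)$. Applying Lemma 3.2 for each fixed $U$ gives
$$\frac1{h^2}\sum_{i,j}\mathbf E\,c_{ij}\le32\left(\frac m{rh}+\frac1{\Lambda^2}\right).\tag{4}$$

**Splitting the shift.** Translating a continuously differentiable density $f$ by $w$ moves it by at most $\frac12\int|\langle w,\nabla f\rangle|\le\frac12\sqrt{w^\top Jw}$ in total variation, where $J$ is its Fisher information matrix.

Take the minimizer $x$ in the definition of $c_{ij}$. Translate $y$ by $\kappa x$, and translate $G+UV^\top$ by $\kappa e_i(e_j-x)^\top$. Together these produce the required shift, so
$$\Delta_{ij}\le\frac\kappa2\big(\pi|x|+|B_i(e_j-x)|\big)\le\frac\kappa2\sqrt{(\pi^2+1)\,c_{ij}}.$$
Jensen's inequality and (4) finish the proof. $\square$

### 3.4 Putting everything together

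*Proof of Theorem 1.* Set
$$K=420\alpha,\quad\Lambda=100K,\quad r=\lceil\sqrt h\rceil,\quad\tau=h^{-1/2},\quad T=\lceil C\Lambda^6h^9\rceil.$$
Choose the absolute constant $C$ so that the error in part 2 of Lemma 3.1, with $d=h^2$, is at most $0.01$.

**The game.** Player $t\le T$ receives an $h\times h$ matrix $X_t$ distributed as in Lemma 3.1. Independently draw a uniform pair $(i,j)\in L\times R$, a uniform sign $\xi$, and the noise
$$N=\tau G_0+UV^\top+e_iy^\top.$$
A final player receives $(i,j)$ and
$$Y=\sum_tX_t+N-\xi Ke_ie_j^\top,$$
and must guess $\xi$.

**A learner wins the game.** A standard Gaussian vector of dimension $d'$ has norm above $2\sqrt{d'}$ with probability at most $e^{-d'/2}$. The matrices $X_t,G_0,U,V$ have $\mathrm{poly}(n)$ rows in total, each of dimension at least $\sqrt h$. For large $n$, Lemma 2.1 therefore gives, with probability at least $0.98$,
$$\|X_t\|_\circ\le w:=8\Lambda\sqrt{2h/T}\quad\text{for all }t,\qquad\|N\|_\circ\le8+32+2=42.$$

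Player $t$ forms a measure of weight $w$ with margin matrix $X_t$. The final player forms a measure of weight $Tw+42+2K$ with margin matrix $-Y$, and adds $\frac K2(\sigma_{ij}+\sigma_{ji})$. These measures exist on the event above. A player whose measure does not exist substitutes a uniform one.

Divide all the measures by $K$, and let $p$ be their sum. On the same event,
$$\operatorname{mar}(p)=\operatorname{mar}(\sigma)-N/K,\qquad\text{where }\sigma=\begin{cases}\sigma_{ij}&\text{if }\xi=1,\\ \sigma_{ji}&\text{if }\xi=-1,\end{cases}$$
and $\|N/K\|_\circ\le1/(10\alpha)$. The total weight is $W=O(\sqrt{hT})=O(\alpha^3n^5)$. For small enough $c$, Lemma 2.3 applies and the final player guesses $\xi$ with probability at least $0.88$.

**Short messages do not win the game.** Fix the public coins. The guess is a randomized function of $(M_T,i,j,Y)$, and we may also reveal $\mathbf M$ and $U$ to the final player. Note that $\mathbf M$ is independent of $(i,j,\xi,G_0,U,V,y)$.

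Given $\mathbf M$, replace $\sum_tX_t+\tau G_0$ by the Gaussian of Lemma 3.1. For each value of $\xi$, this costs at most $0.01$ in expected total variation. Apply Lemma 3.3 with $\mathcal C_0=\mathcal C+\tau^2I$ and $\kappa=2K$, and use $\mathbf Em\le8b$ and Jensen's inequality. The expected distance between the conditional laws of $Y$ for the two values of $\xi$ is at most
$$0.02+20K\sqrt{\frac{8b}{rh}+\frac1{\Lambda^2}}.$$

This holds for every value of the public coins, while success probability $0.88$ requires expected distance at least $0.76$. Hence $0.74^2\le3200K^2b/(rh)+0.04$, and
$$b\ge\frac{rh}{6400K^2}=\Omega\!\left(\frac{n^{3/2}}{\alpha^2}\right).\qquad\square$$

## A The matching upper bound

### A.1 The discrepancy matrix

Let $d_{kl}=\|H_k-H_l\|_{\mathrm{TV}}$, which can be read from the table. Define
$$Z_{kl}=(H_k-P)\big(\{x:H_k(x)>H_l(x)\}\big).$$

**Lemma A.1.** *For $C\subseteq[n]$, the restriction of $Z$ to $C\times C$ is the sum of a matrix of rank at most one and a matrix $Z'$ with*
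$$\|Z'\|_{\mathrm{nuc}}\le O(\log n)\sum_{k\in C}\|H_k-P\|_{\mathrm{TV}}.$$

*Proof.* Take densities with respect to a common measure, and let $A_x(k,l)=\mathbb 1[H_k(x)>H_l(x)]$.

The restriction of $A_x$ to any $S\times S$ has nuclear norm $O(|S|\log n)$. To see this, build a balanced binary tree over the distinct density values. Each internal node contributes an all-ones rectangle $S_1\times S_2$ between its children, of nuclear norm $\sqrt{|S_1||S_2|}\le(|S_1|+|S_2|)/2$. Each level thus contributes at most $|S|/2$.

Now write
$$H_k(x)-P(x)=\int_{P(x)}^\infty\mathbb 1[H_k(x)>t]\,dt-\int_0^{P(x)}\mathbb 1[H_k(x)\le t]\,dt.$$
This expresses the restriction of $Z$ as a signed integral over $(x,t)$ of matrices $\operatorname{diag}(\mathbf 1_S)A_x$. There are two cases.

- For $S=\{k\in C:H_k(x)\le t\}$, the matrix equals $A_x|_{S\times S}$.
- For $S=\{k\in C:H_k(x)>t\}$, it equals $\mathbf 1_S\mathbf 1_C^\top-\mathbf 1_S\mathbf 1_S^\top+A_x|_{S\times S}$.

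The terms $\mathbf 1_S\mathbf 1_C^\top$ integrate to a matrix of rank at most one. The others have nuclear norm $O(|S|\log n)$, and the integral of $|S|$ is $2\sum_{k\in C}\|H_k-P\|_{\mathrm{TV}}$. $\square$

### A.2 The algorithm

We use two standard linear sketches.

**Fact A.2** ([CW09]). *Let $A$ be an $m\times m$ matrix. Let $R_1,R_2$ be independent random sign matrices with $m$ rows and a suitable number $O(q\log(1/\delta))$ of columns. From $R_1$, $R_2$, $AR_1$ and $R_2^\top A$ one can compute $F$ such that, with probability at least $1-\delta$, $\|A-F\|_F\le2\min_{\operatorname{rank}A'\le q}\|A-A'\|_F$.*

**Fact A.3** (CountSketch, [CCF02]). *There is a linear sketch of $v\in\mathbb R^d$, consisting of $O(w\log(1/\delta))$ signed sums of coordinates, from which any given coordinate can be estimated within $2\|v\|_2/\sqrt w$ with probability at least $1-\delta$. Its seed has $O(\log(dw)\log(1/\delta))$ bits.*

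*Proof of Theorem 2.* Let $H_\star$ be an optimal hypothesis. Set $q=\lceil C_1\sqrt n\log^2n/\eta\rceil$ and $\zeta=\eta\epsilon n^{-1/4}/C_1$, for a large constant $C_1$.

**Clusters.** For each scale $D\in\{1,\frac12,\frac14,\dots\}$ with $D>\epsilon$, we use ball growing as in [AP90]. Pick a remaining hypothesis, and let $\mathcal B_t$ consist of the remaining hypotheses within distance $tD$ of it. Take the first $t\ge0$ with $|\mathcal B_{t+1}|\le2|\mathcal B_t|$. Declare $\mathcal B_{t+1}$ a cluster, delete $\mathcal B_t$, and repeat.

Since $t\le\log_2n$, the clusters have diameter $O(D\log n)$. Their sizes sum to at most $2n$. A pair at distance at most $D$ lies in the cluster formed when its first member is deleted. Assign each pair with $d_{kl}>\epsilon$ to a cluster containing it at the scale with $D/2<d_{kl}\le D$.

**Processing the stream.** For each cluster of size $m$, sketch its matrix of Scheffé counts by Fact A.2 with rank $q+1$, and independently by Fact A.3 with $w=mq$. Use $\delta=1/(100n)$. If $m\le q$, keep the counts themselves.

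Each scale uses $O(nq\log n)$ integer counters of magnitude at most $n^2s$. Together with the clusters and seeds, these fit in the stated memory. Their final values do not depend on the order of the stream.

**Estimating entries.** Let $\tilde Z$ be $Z$ with the empirical distribution in place of $P$. By linearity, the counters and the table give the sketches of $\tilde Z$ on each cluster. By Hoeffding's inequality, with $s=O(\zeta^{-2}\log n)$, all entries of $\tilde Z-Z$ are at most $\zeta$ in absolute value with probability at least $0.99$.

Consider an assigned pair $\{k,l\}$ containing $\star$, and let $m$ be the size of its cluster. Every member of the cluster is within $\mathsf{OPT}+O(d_{kl}\log n)$ of $P$. Deleting the top $q$ singular values of $Z'$ leaves Frobenius norm at most $\|Z'\|_{\mathrm{nuc}}/\sqrt q$. So by Lemma A.1, the restriction of $\tilde Z$ is within Frobenius distance
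$$O\!\left(\frac{m\log^2n}{\sqrt q}\right)(d_{kl}+\mathsf{OPT})+m\zeta$$
of a matrix of rank at most $q+1$.

Compute $F$ from the first sketch. Use the second to estimate $(\tilde Z-F)_{kl}$, and add back $F_{kl}$. The result $\hat Z_{kl}$ satisfies
$$|\hat Z_{kl}-Z_{kl}|\le O\!\left(\frac{\sqrt m\log^2n}{q}\right)(d_{kl}+\mathsf{OPT})+O(\zeta n^{1/4})\le\frac\eta{10}(d_{kl}+\mathsf{OPT}).$$
By a union bound, this holds for all assigned pairs containing $\star$ with probability at least $0.9$.

**Selecting a hypothesis.** For an assigned pair $k<l$, declare $k$ the winner if $\hat Z_{kl}\le d_{kl}/2$, and $l$ otherwise. Decide the other pairs arbitrarily. Let $\ell(k)$ be the largest distance from $k$ to a hypothesis that beats it, or $0$ if there is none. Output a minimizer $\hat k$ of $\ell$.

If $k=\star$ then $Z_{kl}\le\mathsf{OPT}$, and if $l=\star$ then $Z_{kl}\ge d_{kl}-\mathsf{OPT}$. So $\star$ can lose an assigned pair at distance $d$ only if $d/2\le\mathsf{OPT}+\frac\eta{10}(d+\mathsf{OPT})$. This implies $d\le(2+\eta)\mathsf{OPT}$. Hence $\ell(\star)\le(2+\eta)\mathsf{OPT}+\epsilon$.

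If $\hat k\ne\star$, one of the two beats the other, so $d_{\hat k\star}\le\max(\ell(\hat k),\ell(\star))=\ell(\star)$. The triangle inequality completes the proof. $\square$

## B The factor 3

For $\alpha=3$ we can take $\mathsf{OPT}$ to be a constant, and the second player no longer needs to cancel the first player's margins.

**Lemma B.1.** *There is a single table with the following property. Let $0<\lambda\le1/2$, and let $p$ be a probability measure on rankings. Suppose that $p(l\succ\star)\le1/2-\lambda$ for all $l$ on the side opposite to $\star$. Then there are a ranked class with this table and a distribution $P$ such that:*

- *the ranking of a sample has law $\frac{16}{33}(L\succ R)+\frac{16}{33}(R\succ L)+\frac1{33}p$;*
- *$\|P-H_\star\|_{\mathrm{TV}}=(8-\lambda)/33$;*
- *$\|P-H_l\|_{\mathrm{TV}}\ge(24-\lambda)/33$ for every $l$ on the opposite side.*

*Proof.* Let $A$ be the side of $\star$, let $A'=A\setminus\{\star\}$, and let $B$ be the other side. Choose a probability measure $p'$ with
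$$(p+p')(l\succ\star)=\tfrac12-\lambda\quad(l\in B),\qquad(p+p')(k\succ\star)=1\quad(k\in A').$$
It exists because each hypothesis can independently be placed above $\star$ with any prescribed probability.

To *thin* $A$, mark its members by fair coins and rank the unmarked block above the marked block. If $\star$ is unmarked, only the unmarked members are owners. Otherwise all members are. The order of $A$ remains uniform.

Use the following parts.

| Part | Weight | Ranking | Owners |
|---|---|---|---|
| 1 | $8$ | $A\succ B$ | $A$ |
| 2 | $8$ | $A\succ B$ | thinned $A$ |
| 3 | $8$ | $B\succ A$ | $B$ and thinned $A$ |
| 4 | $\lambda$ | $B\succ A$ | all |
| 5 | $2$ | $p$ and $p'$, on separate points | all |
| 6 | $2$ | part 5 reversed, then $\star$ moved last | all but $\star$ |
| 7 | $5+\lambda/2$ | $\star\succ A'\succ B$ | all |
| 8 | $1/2-\lambda$ | $\star\succ B\succ A'$ | all |
| 9 | $(3-\lambda)/2$ | $A'\succ\star\succ B$ | all |
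| 10 | $10$ | $B\succ A$ | $B$ |

Here $\star$ owns weight $33$, each member of $A'$ owns $31$, and each member of $B$ owns $29$. Add private points to bring all of these to $33$. For distinct $k,k'\in A'$ and distinct $l,l'\in B$, the contributions are as follows.

| Parts | $o_{\star l}$ | $o_{l\star}$ | $o_{kl}$ | $o_{lk}$ | $o_{\star k}$ | $o_{k\star}$ | $o_{kk'}$ | $o_{ll'}$ |
|---|---|---|---|---|---|---|---|---|
| 1–3, 10 | $8$ | $0$ | $6$ | $0$ | $12$ | $8$ | $9$ | $9$ |
| 4 | $\lambda$ | $0$ | $\lambda$ | $0$ | $\frac\lambda2$ | $\frac\lambda2$ | $\frac\lambda2$ | $\frac\lambda2$ |
| 5–6 | $\frac12-\lambda$ | $\frac32+\lambda$ | $2$ | $2$ | $1$ | $1$ | $2$ | $2$ |
| 7–9 | $0$ | $7-\lambda$ | $\frac12-\lambda$ | $\frac{13}2$ | $\frac{3-\lambda}2$ | $\frac{11-\lambda}2$ | $\frac{7-\lambda}2$ | $\frac{7-\lambda}2$ |

The total is $17/2$ for every pair on opposite sides and $29/2$ for every pair on the same side. Thus the table is fixed.

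Let $P$ consist of parts 1–4, the points of $p$, and unowned points of total weight $8-\lambda$ with ranking $B\succ A$, all divided by $33$. Its ranking has the stated law. It exceeds $H_\star$ only on the unowned points. A member of $B$ owns none of those points and nothing in parts 1 and 2. This gives both distance bounds. $\square$

*Proof of Theorem 3.* The first player holds a uniform $X\in\{\pm1\}^{L\times R}$, and the second holds $(i,j)$. Let $g=1/(4\sqrt h)$. By Lemma 2.1, there is a probability measure $p_1$ with margin matrix $gX$. Put $p_2=(\sigma_{ij}+\sigma_{ji})/2$ and $p=(p_1+p_2)/2$.

Let $\star=i$ if $X_{ij}=1$, and $\star=j$ otherwise. Then $\star$ has margin at least $g/2$ over every other hypothesis, so Lemma B.1 applies with $\lambda=g/4$. Take $\Gamma=(8-\lambda)/33$. Every hypothesis on the opposite side is at distance at least
$$3\Gamma+\frac{2\lambda}{33}=3\Gamma+\frac1{264\sqrt h}>3\Gamma+\epsilon$$
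from $P$.

Simulate the learner as in Section 2.2.3, with the first player supplying the component $p_1/66$ and the second supplying the rest. The side of the output reveals $X_{ij}$ with probability at least $0.9$. By Fano's inequality, the message carries more than half a bit of information about each entry, given the public coins. The entries are independent, so $b\ge h^2/2$. $\square$

## C Constant accuracy

*Proof of Theorem 4.* The first player holds a uniform ranking $\rho_1\succ\dots\succ\rho_n$ and uses it with weight $1$. The second knows $\rho_1,\dots,\rho_t$ for some $t<n$. Writing $S=\{\rho_1,\dots,\rho_t\}$, this player uses $([n]\setminus S)\succ S$ with weight $2$.

The sum has the same margins as the single ranking
$$\rho_{t+1}\succ\dots\succ\rho_n\succ\rho_1\succ\dots\succ\rho_t.$$
Lemma 2.3 applies with $W=3$, since $6+24\alpha\le30\alpha$. The second player therefore finds $\rho_{t+1}$ with probability at least $0.9$.

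The message $M$ does not depend on $t$. Writing $\omega$ for the public coins, Fano's inequality gives
$$\mathrm H(\rho_{t+1}\mid\rho_1,\dots,\rho_t,M,\omega)\le1+0.1\log_2(n-t).$$
Summing over $t$ yields $\mathrm H(\rho\mid M,\omega)\le n+0.1\log_2(n!)$. Since $\mathrm H(\rho\mid\omega)=\log_2(n!)$, we conclude that $b\ge0.9\log_2(n!)-n$. $\square$
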